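\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pp}{{\bf P}}
\newcommand{\K}{{\cal K}}
\newcommand{\bent}{\beta_{\rm ent}}
\newcommand{\bneg}{\beta_{\rm neg}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE EXACT EXPONENT OF THE UNIFORM TAIL\\[2mm]
FOR U-STATISTICS WITH UNBOUNDED KERNELS}

\vspace{5mm}
{\bf Abstract.}
\end{center}

For every centered integrable kernel of order two we find the exact exponential rate of decay of $\sup_{n\ge N}\Pp(nU_n>x)$. Equivalently, we find the supremum of those $\beta$ for which $\E\exp(\beta nU_n)$, $n\ge N$, is bounded. It is the least of three numbers: the abscissa of convergence at the sample size $N$, the best constant in an entropy inequality, and a number which measures the deep negative values of the kernel. Examples show that none of them can be omitted.

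In any order the first two numbers give the answer if the kernel has all moments, or if it is square integrable and its positive part has a bounded conditional mean given one variable.

We also obtain the Laplace asymptotics of $\E\exp(nU_n)$ for square integrable singular kernels. Here we assume integrability bounds uniform in one variable, and that $\E\exp(\beta NU_N)$ is finite for some $N$ and some $\beta>1$.

\section{Introduction. Notations. Statement of problem.}

Let $\xi_1,\xi_2,\ldots$ be independent, with a common law $P$ on a standard Borel space $X$. Let $\Phi:X^d\to\mathbb R$, $d\ge2$, be symmetric and integrable. For $n\ge d$ put
\[
U_n=U_n(\Phi)=\binom nd^{-1}\sum_{i_1<\dots<i_d\le n}\Phi(\xi_{i_1},\dots,\xi_{i_d}),\qquad Z_n(\beta)=\E\exp(\beta nU_n).
\]
Until Section 4 we assume $\E\Phi=0$. Points of $X^d$ are written $(x,y)$ with $y\in X^{d-1}$. The kernel is {\it degenerate} (of rank at least two) if $\int\Phi(x,y)P^{d-1}(dy)=0$ for almost all $x$.

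For a degenerate $\Phi\in L^2$, let $\K$ be the operator on $L^2(P)$ with kernel $d(d-1)\E(\Phi\mid\xi_1,\xi_2)$, and let $\kappa_j$ be its eigenvalues. Then $nU_n$ converges in law to $\frac12\sum\kappa_j(\zeta_j^2-1)$, where the $\zeta_j$ are independent standard normal \cite[Section 5.5.2]{Se}. The exponential moment of order $\beta$ of this limit is
\[
\Delta(\beta\K)=\prod_j(1-\beta\kappa_j)^{-1/2}e^{-\beta\kappa_j/2}\ \ge1. \tag{1.1}
\]
It is read as $+\infty$ if some $\beta\kappa_j\ge1$, and is finite otherwise.

Ostrovsky and Sirota \cite{OS} studied the supremum over $n$ of the tails of the normalized statistic. For a kernel with tail $\exp(-x^u)$ they give a bound of the form $\exp(-cx^{u/(1+du)})$, up to logarithms, and leave open whether it is final. Their lower bound for a uniform tail is the tail of the kernel itself. This raises the question of what else can make the uniform tail large.

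\medskip
{\bf Our problem is to compute, for a given kernel and $N\ge d$, the number}
\[
\beta^*(N)=-\limsup_{x\to\infty}\frac1x\log\sup_{n\ge N}\Pp(nU_n>x)
=\sup\Big\{\beta\ge0:\ \sup_{n\ge N}Z_n(\beta)<\infty\Big\}. \tag{1.2}
\]
The two expressions agree by Chebyshev's inequality and integration of the tail.

Write $H(\nu|\nu')$ for relative entropy, $H(\nu)=H(\nu|P^k)$ for a law $\nu$ on $X^k$, and $\Phi(Q)=\int\Phi\,dQ^d$. With $\Phi_\pm=\max(\pm\Phi,0)$ and $m>0$ put
\[
D_m(x)=\int\min\Big(\Phi_-(x,y),\ \frac{\Phi_-(x,y)^2}{m}\Big)P^{d-1}(dy).
\]
The answer involves three numbers in $[0,\infty]$:
\begin{align*}
\beta_N&=\sup\{\beta\ge0:\ Z_N(\beta)<\infty\},\\
\bent&=\sup\{\beta\ge0:\ \beta\Phi(Q)\le H(Q)\text{ for all $Q$ with bounded }dQ/dP\},\\
\bneg&=\sup\{\beta\ge0:\ \E\exp(\beta dD_m(\xi_1))=1+O(1/m)\text{ as }m\to\infty\}.
\end{align*}
Note that $Z_d(\beta)=\E e^{\beta d\Phi}$. We prove that
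\[
\beta^*(N)=\min(\beta_N,\bent,\bneg)\quad\text{for every kernel of order }d=2. \tag{1.3}
\]
For any $d$ we prove $\beta^*(N)=\min(\beta_N,\bent)$ when, for instance, $\Phi$ has all moments (Theorem 3.1). For such kernels only the two ends $n=N$ and $n=\infty$ matter.

The third number has a simple heuristic meaning. A rare observation $x$ interacts with the others with mean zero. If the negative half of this balance comes from values far below $-n$, a sample of size $n$ avoids them cheaply, and $nU_n$ gains about $dD_n(x)$. There are $n$ chances to meet such an $x$.

\medskip
The general exponential and moment inequalities of \cite{AG,GLZ,Ad} contain unspecified constants and treat the two signs of $\Phi$ alike, so they do not give (1.2). Large deviation theory \cite{ES,LW,Be} determines $Z_n$ only up to a factor $e^{o(n)}$. The Laplace method of Bolthausen \cite{Bo} and of Ben Arous and Brunaud \cite{BB} gives the factor (1.1) for smooth functionals.

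In statistical mechanics $Z_n$ is a mean-field partition function, and its boundedness is a basic estimate for propagation of chaos. Jabin and Wang \cite{JW} proved it under a smallness condition. For singular kernels, see Grotto and Romito \cite{GR} on point vortices, and Duerinckx and Jabin \cite{DJ} at high temperature. The closest results are those of Delgadino, Gvalani and Rosenzweig \cite{DGR} and of Wang and Zhao \cite{WZ} on logarithmic, Coulomb and Riesz gases, and the sharp bound \cite{DRG} for the attractive logarithmic gas. To our knowledge the threshold was not known for a general kernel. Our proof uses no smoothness, positive definiteness or form of the singularity. We do not reprove the quantitative and dynamical results of those papers.

\medskip
We often use the Gibbs inequality
\[
\int f\,d\nu\le H(\nu|\nu')+\log\int e^f\,d\nu' \tag{1.4}
\]
and the one-sided Cram\'er condition
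\[
L:=\E e^{c\Phi_+}<\infty\quad\text{for some }c>0. \tag{C}
\]
Under (C), $\Phi_+$ is integrable for every law of finite entropy, so $\Phi(Q)\in[-\infty,\infty)$ is defined when $H(Q)<\infty$. With $\psi(t)=t\log t-t+1\ge0$ we have $H(Q)=\int\psi(dQ/dP)\,dP$. For $t\ge0$, real $s$ and $K\ge1$,
\[
\begin{gathered}
ts\le\psi(t)+e^s-1,\\
(t-1)^2\le2K\psi(t)\ \text{ if }t\le K,\qquad t(\log K-1)\le\psi(t)\ \text{ if }t\ge K.
\end{gathered}\tag{1.5}
\]

\section{Main result: the exponent of the uniform tail.}

\hd{Theorem 2.1.}{\it Let $d\ge2$, $N\ge d$, $\E\Phi=0$, and assume (C). If
\[0<\beta<\min(\beta_N,\bent,\bneg),\]
then $\Phi$ is degenerate and square integrable, and}
\[
\sup_{n\ge N}Z_n(\beta)<\infty,\qquad \lim_{n\to\infty}Z_n(\beta)=\Delta(\beta\K). \tag{2.1}
\]

\hd{Proof. 1. Outline.}
For $x\le\delta n$ we condition on the event $nU_n>x$ and reveal a small fraction of the sample. The next $d$ observations then become almost independent. This device is known as correlation rounding \cite{RT}, and was applied to mean-field bounds in \cite{JKR}. The remaining dependence has the effect of softening the negative values of $\Phi$ at a level of order $n$. The main step, Lemma 2.2, shows that the entropy inequality survives this with an error $O(1/n)$. For $x\ge\delta n$ an error $e^{o(n)}$ is harmless, and we use the de Finetti method of \cite{MS,Ki}; compare also \cite{Be}.

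\hd{2. Entropy of marginals.}
Let $\mu$ be a symmetric law on $X^n$ with $H(\mu)<\infty$, and let $\mu_k$ be its marginal on $X^k$. Given the first $k$ coordinates, let $Q_k$ be the conditional law of the next coordinate and $\nu_k$ that of the next $d$ coordinates.

\hd{Lemma 2.1.}{\it (a) $H(\mu_k)/k$ is nondecreasing in $k$.

(b) If $0<\varepsilon\le1/2$ and $\varepsilon n\ge2d$, there is $k\le\varepsilon n-d$ such that
\[
\E_\mu H(Q_k)\le\frac{H(\mu)}{(1-\varepsilon)n},\qquad
\E_\mu H(\nu_k|Q_k^d)\le\frac{4d^2H(\mu)}{\varepsilon n^2}. \tag{2.2}
\]

(c) For any symmetric kernel $G$, the sequence $n^{-1}\log\E e^{nU_n(G)}$ is nonincreasing.}

\hd{Proof.}
By the chain rule, $e_k:=H(\mu_{k+1})-H(\mu_k)=\E_\mu H(Q_k)\ge0$. By symmetry $(Q_k)$ is a martingale, so convexity of $H$ makes $e_k$ nondecreasing. This gives (a).

Let $r=\lfloor\varepsilon n\rfloor$. Then $e_r\le H(\mu)/(n-r)$. All one-dimensional marginals of $\nu_k$ equal $Q_k$, so
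\[
\E_\mu H(\nu_k|Q_k^d)=\sum_{i=0}^{d-1}(e_{k+i}-e_k)\le d(e_{k+d}-e_k).
\]
The right sides sum over $0\le k\le r-d$ to at most $d^2e_r$, and there are at least $\varepsilon n/2$ of them. This gives (b).

Part (c) is a case of Finner's inequality \cite{Fi}. For bounded $G$, take $d\mu$ proportional to $e^{nU_n(G)}dP^n$. Then $n^{-1}\log\E e^{nU_n(G)}=\E_\mu U_k(G)-H(\mu)/n$, and we apply (a) and (1.4). Truncation gives the general case. $\Box$

\hd{3. The softened kernel.}
In steps 3 and 4 we assume only that $\Phi$ is degenerate and satisfies (C) and the following two conditions.
\begin{itemize}
\item[(W)] There are $B,m_0$ such that $\E(e^{dD_m(\xi_1)}-1)\le B/m$ for $m\ge m_0$.
\item[(E)] For every $K$ there is $h>0$ such that $\Phi(Q)\le H(Q)$ whenever $dQ/dP\le K$ and $H(Q)\le h$.
\end{itemize}
Since $m\E D_m\uparrow\E\Phi_-^2$, (C) and (W) imply $\Phi\in L^2$. Put
\[
b_m(s)=m(1-e^{-s/m}),\qquad \Psi_m=\Phi_+-b_m(\Phi_-)\ \ge\Phi .
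\]
For $s\ge0$ the function $b_m(s)$ increases with $m$, and
\[
s-b_m(s)\le\min(s,s^2/m),\qquad b_m(s)^2\le m\min(s,s^2/m). \tag{2.3}
\]

\hd{Lemma 2.2.}{\it For every $\varepsilon>0$ there are $h_0>0$ and $C$ such that}
\[
\Psi_m(Q)\le(1+\varepsilon)H(Q)+C/m\qquad\text{if }H(Q)\le h_0,\ m\ge m_0 .
\]

\hd{Proof.}
Fix $\eta\in(0,1)$ and define $K$ by $\log K-1=\eta^{-2}$. The number $h_0\le1/2$ will be small in terms of $\eta$ and $\Phi$. Put
\[
q=dQ/dP,\quad h=H(Q),\quad A=\{q>K\},\quad\alpha=Q(A),\quad h_A=\int_A\psi(q)\,dP .
\]
By (1.5), $P(A)\le\alpha\le\eta^2h_A\le\eta^2h$.

{\it No coordinate in $A$.} The law $Q'=Q(\cdot\,|A^c)$ has density at most $2K$. Since $\int_Aq\log q\,dP\ge h_A$,
\[
(1-\alpha)H(Q')=\int_{A^c}q\log q\,dP-(1-\alpha)\log(1-\alpha)\le h-h_A+\alpha .
\]
So $H(Q')\le2h$, and (E) applies to $Q'$. As $\Psi_m\le\Phi+\Phi^2/m$, we get
\[
\int_{(A^c)^d}\Psi_m\,dQ^d\le h-h_A+\alpha+K^d\,\E\Phi^2/m. \tag{2.4}
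\]
If $\alpha=0$ we are done.

{\it Some coordinate in $A$.} We use (W) at a level adapted to $Q$, namely $l=\min(m,\eta/\alpha)$. Then $l\ge m_0$ for small $h_0$, and
\[
\alpha l\le\eta,\qquad 1/l\le1/m+\eta h .
\]
Let $b=b_l(\Phi_-)$, so that $\Psi_m\le\Phi_+-b$. Let $w(y)$ be the density of $Q^{d-1}$, and $w'=w1_{(A^c)^{d-1}}$. Apply the union bound to $\Phi_+$, and keep $b$ only where exactly one coordinate lies in $A$. The rest of $\Psi_m(Q)$ is then at most
\[
d\int_Aq(x)\int(\Phi_+w-bw')\,P^{d-1}(dy)\,P(dx).
\]
We insert the bound
\[
\Phi_+w-bw'\le(\Phi_+-b)+b(1-w')_++\Phi_+(w-1)_+
\]
and estimate the three contributions.

By degeneracy and (2.3), $\int(\Phi_+-b)\,dP^{d-1}=\int(\Phi_--b)\,dP^{d-1}\le D_l(x)$. By (1.5) and (W), the first contribution is therefore at most
\[
S:=d\int_AqD_l\,dP\le h_A+B/l\le h_A+B\eta h+B/m. \tag{2.5}
\]

For the second, (2.3) gives $\int b^2dP^{d-1}\le lD_l(x)$, and (1.5) gives
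\[
\int(1-w')_+^2\,dP^{d-1}\le2(d-1)h+(d-1)P(A)\le3dh .
\]
By the Cauchy--Schwarz inequality in $y$ and then in $x$, this contribution is at most
\[
d\sqrt{3h\,\alpha l\,S}\le d\sqrt\eta\,(h+S). \tag{2.6}
\]

For the third, let $g=q(x)1_A(x)(w(y)-1)_+$. Its integral is $\alpha\tau$, where $\tau=\int(w-1)_+=\int(1-w)_+\le\sqrt{2dh}$. We may assume $\tau>0$. We have $\int_Aq\log q\le2h$ and $\int_{w>1}w\log w\le dh+\tau$. So (1.4), applied to the density $g/(\alpha\tau)$, gives
\[
c\int\Phi_+g\,dP^d\le2h\tau+\alpha(dh+\tau)+\alpha\tau\log\frac L{\alpha\tau}
=O\big(h^{3/2}\log(1/h)\big).
\]
Hence the third contribution is at most $\eta h$ for small $h_0$.

When these bounds are added to (2.4), the term $h_A$ of (2.5) cancels. The sum is at most $(1+C_0\sqrt\eta)h+C/m$, where $C_0$ depends only on $d$ and $B$. It remains to take $\eta$ small. $\Box$

\hd{4. The zone $x\le\delta n$.}

\hd{Lemma 2.3.}{\it Let $\Phi$ be degenerate and satisfy (C), (W), (E). For every $\theta\in(0,1)$ there are $\delta>0$ and $C$ such that}
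\[
\Pp(nU_n>x)\le Ce^{-\theta x}\qquad\text{for all }n\ge d,\ \ 0\le x\le\delta n .
\]

\hd{Proof.}
Fix $\varepsilon\in(0,1/2]$, take $h_0$ from Lemma 2.2, and put
\[
\delta=\min(h_0/4,\ c\varepsilon^3/2),\qquad m=\varepsilon^2n,\qquad T=\varepsilon m .
\]
Constants $C$ may depend on $\Phi$ and $\varepsilon$, but not on $n$ or $x$. Bounded values of $n$ are absorbed in $C$, so assume $\varepsilon n\ge2d$ and $m\ge m_0$.

Write $\Pp(nU_n>x)=e^{-t}$. If $t>\delta n$ there is nothing to prove. Otherwise let $\mu=P^n(\cdot\,|\,nU_n>x)$. This law is symmetric, its density is at most $e^{\delta n}$, and
\[
H(\mu)=t,\qquad x\le n\int\Phi\,d\mu_d .
\]
By (C), $\int(\Phi-T)_+d\mu_d\le e^{\delta n}Le^{-cT}/c\le C/n$.

Choose $k$ as in (2.2). We have $\int(\Phi\wedge T)\,d\mu_d=\E_\mu\int(\Phi\wedge T)\,d\nu_k$. The event that the density of $\mu_k$ is below $e^{-\delta n}$ has $\mu$-probability at most $e^{-\delta n}$, so it contributes at most $Te^{-\delta n}\le C/n$.

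Off this event, the conditional law of the last $n-k$ coordinates has density at most $e^{2\delta n}$. By Lemma 2.1(a), $H(Q_k)\le2\delta n/(n-k)\le h_0$. Put $R=(\Phi_+\wedge T)^2/T$. Since $e^s-1\le s+s^2$ on $[0,1]$,
\[
m\big(e^{(\Phi\wedge T)/m}-1\big)\le\Psi_m+\varepsilon R .
\]
So (1.4) and $\log z\le z-1$ give
\[
\int(\Phi\wedge T)\,d\nu_k\le mH(\nu_k|Q_k^d)+\Psi_m(Q_k)+\varepsilon R(Q_k). \tag{2.7}
\]
Lemma 2.2 bounds the middle term. Since $R\le\min(\Phi_+,\Phi_+^2/T)$, (1.4) also gives
\[
R(Q_k)\le\frac{2d}cH(Q_k)+\frac2c\,\E(e^{cR/2}-1)
\le\frac{2d}cH(Q_k)+\frac1T\,\E\,\Phi_+^2e^{c\Phi_+/2}.
\]
Taking expectations in (2.7) and using (2.2), we obtain
\[
x\le\Big(4d^2\varepsilon+\frac{1+\varepsilon+2d\varepsilon/c}{1-\varepsilon}\Big)t+C .
\]
The factor of $t$ is at most $1/\theta$ for small $\varepsilon$. $\Box$

\hd{5. The zone $x\ge\delta n$.}

\hd{Lemma 2.4.}{\it Let $\mu^n$ be symmetric laws on $X^n$ with $H(\mu^n)=O(n)$. Every subsequence has a further subsequence, and a probability $\pi$ on the laws on $X$ with $\int H(Q)\,d\pi<\infty$, for which the following hold.

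(a) For each $k$, $\mu^n_k$ converges setwise to $\bar\mu_k=\int Q^k\,\pi(dQ)$.

(b) If an integrable symmetric kernel $G$ of order $d$ satisfies (C), and $\E e^{NU_N(G)}<\infty$ for some $N$, then}
\[
\limsup_n\Big[\int G\,d\mu^n_d-\frac{H(\mu^n)}n\Big]\le\int[G(Q)-H(Q)]\,\pi(dQ).
\]

\hd{Proof.}
By Lemma 2.1(a), $H(\mu_k^n)\le Ck$, so for each $k$ the densities are uniformly integrable. The Dunford--Pettis theorem, a diagonal argument and de Finetti's theorem give (a). Entropy is lower semicontinuous under setwise convergence, so $H(\bar\mu_k)\le Ck$.

Next, $H(\bar\mu_k)/k\to\int H(Q)\,d\pi$. Indeed, the increments of $H(\bar\mu_k)$ are $\E H(Q_k)$, where $Q_k$ is the conditional mean of $Q$ given $k$ observations. By convexity they are at most $\int H\,d\pi$. Since $Q_k\to Q$ weakly almost surely, Fatou's lemma gives the reverse bound in the limit.

For $k\ge N$ let $d\gamma_k=z_k^{-1}e^{kU_k(G)}dP^k$, where $z_k<\infty$ by Lemma 2.1(c). For a symmetric $\nu$ on $X^k$ of finite entropy,
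\[
k\int G\,d\nu_d-H(\nu)=\log z_k-H(\nu|\gamma_k),
\]
where $\nu_d$ here denotes the marginal. The right side is upper semicontinuous. Since $H(\mu^n)/n\ge H(\mu^n_k)/k$, the upper limit in (b) is at most $\int G\,d\bar\mu_d-H(\bar\mu_k)/k$. Let $k\to\infty$. $\Box$

\hd{6. End of the proof.}
Choose $\beta'$ strictly between $\beta$ and the minimum in the theorem, and replace $\Phi$ by $\beta'\Phi$. This replaces $D_m$ by $\beta'D_{m/\beta'}$. So we may assume that $\beta<1$, $Z_N(1)<\infty$, (W) holds, and $\Phi(Q)\le H(Q)$ for all $Q$ with bounded density.

The last inequality extends to all $Q$ of finite entropy: condition $Q$ on $\{dQ/dP\le K\}$ and let $K\to\infty$. Applied to $dQ=(1+tf)dP$ with $f$ bounded and centered and $t\to0$, it shows that $\Phi$ is degenerate. As noted in step 3, $\Phi\in L^2$.

Fix $\beta<\theta'<\theta<1$ and let $d\mu^n=Z_n(\theta)^{-1}e^{\theta nU_n}dP^n$, $n\ge N$. Lemma 2.1(c) gives $\log Z_n(1)=O(n)$, and in particular $H(\mu^n)<\infty$. Since $Z_n(\theta)\ge1$, (1.4) gives $H(\mu^n)\le\theta[H(\mu^n)+\log Z_n(1)]$. So $H(\mu^n)=O(n)$. Lemma 2.4(b) with $G=\theta\Phi$ now yields, without any use of (W),
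\[
\log Z_n(\theta)=o(n). \tag{2.8}
\]
Take $\delta$ from Lemma 2.3. For $x\ge\delta n$ and $n\ge N$,
\[
\Pp(nU_n>x)\le Z_n(\theta)e^{-(\theta-\theta')\delta n}e^{-\theta'x}\le Ce^{-\theta'x}.
\]
By Lemma 2.3 the same bound holds for $0\le x\le\delta n$. Thus the variables $e^{\beta nU_n}$, $n\ge N$, are uniformly integrable, and (2.1) follows from convergence in law. $\Box$

\medskip
We turn to lower bounds for the tail.

\hd{Theorem 2.2.}{\it Let $\Phi$ be integrable, $\E\Phi=0$, $N\ge d$. Then $\beta^*(N)\le\min(\beta_N,\bent)$. If $d=2$, then, with no further assumption,}
\[
\beta^*(N)=\min(\beta_N,\bent,\bneg).
\]

\hd{Proof.}
The bound $\beta^*(N)\le\beta_N$ is trivial. By (1.4), $\log Z_n(\beta)\ge n[\beta\Phi(Q)-H(Q)]$, so $Z_n(\beta)$ grows at least exponentially when $\beta>\bent$.

Let $d=2$. If the minimum is positive, then $\Phi$ is degenerate as in step 6. Hence $\E(NU_N|\xi_1,\xi_2)=2\Phi(\xi_1,\xi_2)/(N-1)$, and (C) follows from Jensen's inequality. By Theorem 2.1, $\beta^*(N)$ is at least the minimum.

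It remains to show $\beta^*(N)\le\bneg$. Let $0<\beta<\beta'<\beta''<\beta^*(N)$. Then $\E|nU_n|=2\E(nU_n)_+$ is bounded. Gin\'e and Zinn \cite{GZ} proved that if $n^{-1}\sum_{i<j\le n}\Phi(\xi_i,\xi_j)$ is bounded in probability, then $\Phi$ is degenerate and $\sigma^2=\E\Phi^2<\infty$. So both hold here.

Let $m$ be large and $n=\lfloor\varepsilon m\rfloor$. For fixed $x$ put
\[
\rho(y)=\min(1,\Phi_-(x,y)/m),\qquad q_x=1-\rho+\int\rho\,dP,\qquad dQ_x=q_x\,dP .
\]
For almost all $x$,
\[
\int\Phi(x,y)\,Q_x(dy)=D_m(x),\qquad\|q_x-1\|_2^2\le\int\rho^2dP\le D_m(x)/m .
\]
Hence $H(Q_x)\le D_m(x)/m$ and, by degeneracy, $|\Phi(Q_x)|\le\sigma D_m(x)/m$. Apply (1.4) with $\nu=Q_x^{n-1}$. If $\varepsilon(1+\beta'\sigma)\le2(\beta'-\beta)$, we get
\[
\log\E(e^{\beta'nU_n}\,|\,\xi_1=x)\ge2\beta'D_m(x)-n\beta'|\Phi(Q_x)|-nH(Q_x)\ge2\beta D_m(x). \tag{2.9}
\]

Let $A=\{D_m>1\}$. Since $\E D_m\le\sigma^2/m$, the number $Y$ of $i\le n$ with $\xi_i\in A$ is binomial with bounded mean. By (2.9) and H\"older's inequality, with $p=\beta''/(\beta''-\beta')$,
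\[
n\int_Ae^{2\beta D_m}dP\le\E\,Ye^{\beta'nU_n}\le\|Y\|_p\,Z_n(\beta'')^{\beta'/\beta''}\le C .
\]
Off $A$ we have $e^{2\beta D_m}-1\le e^{2\beta}D_m$. So $\E e^{2\beta D_m}=1+O(1/m)$, and $\beta\le\bneg$. $\Box$

\hd{Remark 2.1.}
If $0<\beta<\beta^*(N)$, the Gibbs densities $e^{\beta nU_n}/Z_n(\beta)$, $n\ge N$, are bounded in $L^p(P^n)$ for $1<p<\beta^*(N)/\beta$. In particular their total relative entropy is bounded in $n$.

\section{Kernels of any order, exponential Orlicz norms, examples.}

Put $a(x)=\int\Phi_+(x,y)P^{d-1}(dy)$ and $v(x)=\int\Phi(x,y)^2P^{d-1}(dy)$.

\hd{Theorem 3.1.}{\it Let $d\ge2$, $N\ge d$, $\E\Phi=0$. Suppose that $\Phi$ has moments of all orders, or that $\Phi\in L^2$ and $a$ is essentially bounded. Then}
\[
\beta^*(N)=\min(\beta_N,\bent). \tag{3.1}
\]

\hd{Proof.}
Regard $U_N$ as a kernel of order $N$. It inherits either hypothesis, and it gives the same $U_n$ for $n\ge N$ and the same $\Phi(Q)$. So we may take $N=d$. By Theorem 2.2 we may assume that the minimum is positive. Then (C) holds and $\Phi$ is degenerate.

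For a degenerate kernel, $D_m\le a$ and $mD_m\le v$. Hence
\[
m(e^{\beta dD_m}-1)\le\beta d\,v\,e^{\beta da}. \tag{3.2}
\]
If $a$ is bounded and $\Phi\in L^2$, this gives $\bneg=\infty$. If $\Phi$ has all moments, so has $v$, while $\E e^{\beta'da}\le\E e^{\beta'd\Phi_+}<\infty$ for $\beta'<\beta_d$. H\"older's inequality then gives $\bneg\ge\beta_d$. Apply Theorem 2.1. $\Box$

\medskip
Condition (E) follows from a spectral condition.

\hd{Lemma 3.1.}{\it If $\Phi\in L^2$ is degenerate and all eigenvalues of $\K$ are less than $1$, then (E) holds.}

\hd{Proof.}
Let $dQ/dP=1+f\le K$ and $h=H(Q)\to0$. By (1.5), $\|f\|_2^2\le2Kh$. Expanding the product, $\Phi(Q)=\frac12\langle\K f,f\rangle+O(h^{3/2})$.

Fix $\eta>0$ and let $f_1=f1_{\{|f|\le\eta\}}$. The set $\{|f|>\eta\}$ has measure $O(h)$ and $\K$ has a square integrable kernel, so $\langle\K f,f\rangle=\langle\K f_1,f_1\rangle+o(h)$. By (1.5) again, $\|f_1\|_2^2\le2(1+\eta)h$. If $\kappa\in[0,1)$ bounds the eigenvalues from above, then $\Phi(Q)\le(\kappa(1+\eta)+o(1))h$. Take $\eta$ small. $\Box$

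\hd{Corollary 3.1.}{\it Let $\E\Phi=0$.

(a) If $\Phi$ is degenerate, (C) holds and $\bneg>0$, then $\bent>0$ and $\beta^*(N)>0$. For $d=2$ these three conditions are also necessary for $\beta^*(N)>0$.

(b) For any $d\ge2$, $\sup_{n\ge d}\E e^{\beta n|U_n|}<\infty$ for some $\beta>0$ if and only if $\Phi$ is degenerate and $\E e^{c|\Phi|}<\infty$ for some $c>0$.}

\hd{Proof.}
(a) For small $\beta$ the kernel $\beta\Phi$ satisfies (W), and (E) by Lemma 3.1. Letting $m\to\infty$ in Lemma 2.2 gives $\beta\Phi(Q)\le2H(Q)$ when $H(Q)\le h_0$. For $H(Q)>h_0$ use $c\Phi(Q)\le dH(Q)+\log L$. Thus $\bent>0$. Also $\beta_N\ge\beta_d>0$, so Theorem 2.1 applies. Necessity was shown in the proof of Theorem 2.2.

(b) For sufficiency, (3.2) gives $\bneg>0$, and we apply (a) to $\pm\Phi$. For necessity, take $n=d$ and recall that $\bent>0$ forces degeneracy. $\Box$

\medskip
Now take the norming of \cite{OS}. Let $\Phi\in L^2$ have rank exactly two, that is, $\Phi$ is degenerate and $\K\ne0$. Let $\sigma_n^2={\rm Var}\,U_n$. Then $s_n=n\sigma_n$ tends to $s=(\frac12\sum\kappa_j^2)^{1/2}>0$.

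\hd{Corollary 3.2.}{\it If $\Phi$ has rank two and moments of all orders, then}
\[
\limsup_{x\to\infty}\frac1x\log\sup_{n>d}\Pp(U_n/\sigma_n>x)=-\min\Big(s\bent,\ \inf_{n>d}s_n\beta_n\Big). \tag{3.3}
\]

\hd{Proof.}
A single $n$ has the exponent $s_n\beta_n$. The exponent of the supremum over $n\ge N$ lies between $\beta^*(N)\inf_{n\ge N}s_n$ and $\beta^*(N)\sup_{n\ge N}s_n$. Split the supremum at $N$, use (3.1) and the monotonicity of $\beta_N$, and let $N\to\infty$. $\Box$

\medskip
In particular, suppose a kernel of rank two satisfies $\Pp(|\Phi|>x)\le Ce^{-cx^u}$. If $u\ge1$, the two-sided uniform tail of $U_n/\sigma_n$ decays exponentially, whatever the order $d$; compare the power $u/(1+du)$ in \cite{OS}. If $u>1$, its exponent is exactly $s\inf H(Q)/|\Phi(Q)|$, the infimum being over $Q$ with bounded density and $\Phi(Q)\ne0$.

\hd{Example 3.1. Repulsion.}
Let $W\in L^2(P^2)$ be symmetric and bounded below, with $V(x)=\int W(x,y)P(dy)$ bounded. The kernel $\Phi=-W+V(x)+V(y)-\E V$ is degenerate and bounded above. So $\beta^*(2)=\bent>0$. If $W$ is positive definite, then $\Phi(Q)\le0$, and (2.1) holds for all $\beta>0$. This covers $W=|x-y|^{-r}$ on $\mathbb R^k$ with $0<r<k/2$ and $P$ of bounded density; compare \cite{DGR,WZ}. Without positive definiteness, (2.1) holds for all $\beta$ below the point where exponential growth begins.

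\hd{Example 3.2. Logarithmic attraction.}
Let $(X,\varrho)$ be a compact metric space, and suppose that
\[
\lambda_0=\sup\Big\{\lambda:\ \sup_x\int\varrho(x,y)^{-\lambda}P(dy)<\infty\Big\}>0 .
\]
Let $W=\log(1/\varrho)$ and $\Phi=W-V(x)-V(y)+\E V$, with $V$ as above. Then $V$ is bounded and $\Phi$ has all moments.

The variable $nU_n(W)$ is the average over $i$ of $\frac n{n-1}\sum_{j\ne i}W(\xi_i,\xi_j)$. So Jensen's inequality gives $\beta_n\ge\lambda_0(n-1)/n$. On the other hand, if $0<\beta<\bent$, then testing with $P$ conditioned on a ball shows that every ball of radius $r$ has measure at most $Cr^\beta$. Hence $\bent\le\lambda_0$.

By (3.1), $Z_n(\beta)\to\Delta(\beta\K)<\infty$ for all $0<\beta<\bent$, whereas $Z_n(\beta)$ grows at least exponentially for $\beta>\bent$. This extends the kind of bound proved in \cite{DRG} to all such metric measure spaces. On the sphere $S^k$, with the uniform law and the chordal distance, $\bent=k$ by the sharp logarithmic Hardy--Littlewood--Sobolev inequality \cite{Bk,CL}.

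\hd{Example 3.3. Each of the three numbers is needed.}
For bounded degenerate kernels only $\bent$ can be finite. For instance, it equals $1/2$ for the product of two random signs. We now make each of the other two numbers the strict minimum.

Let a point $x$ consist of a label $I(x)\in\{0,1,\ldots\}$ and, for each $j\ge1$, a uniform pair $(s_j,u_j)\in\mathbb F_{M_j}\times\mathbb F_{M_j}^{r_j}$, with $M_j$ prime. All these are independent. Let $p_j=P(I=j)$, with $p_0\ge1/2$ and $\E I<\infty$. Put
\[
k_j(x,x')=1-M_j1\{s_j+s_j'+\langle u_j,u_j'\rangle=0\},
\]
\[
G_j(x,x')=j\big(1\{I(x)=j\}+1\{I(x')=j\}\big)k_j(x,x'),\qquad\Phi=\sum_{j\ge1}G_j .
\]
Each $G_j$ is degenerate and $|G_j|\le2jM_j$. Expanding $k_j$ in characters shows that the operator norm of $G_j$ is at most $2jM_j^{1-r_j/2}$. For a density $q$, split $q-1$ according to $q\le K$ or $q>K$, where $K>e$. By (1.5),
\[
|G_j(Q)|\le\Big(2K\|G_j\|_{\rm op}+\frac{4\|G_j\|_\infty}{\log K-1}\Big)H(Q).
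\]
Given $R>1$, choose $K$ and then $r_j$ so that the factor is at most $2^{-j}/R$. Then $\bent\ge R$.

(a) Take $M_j\ge e^{j^2}$ and $p_j=j^{-4}/M_j$. Then $\Phi\in L^2$. Since $\Phi\le I(x)+I(x')$, all $\beta_N$ are infinite. For $m=j(M_j-1)$, the points $x'$ with label $0$ give $D_m\ge j/4$ on $\{I=j\}$. Hence
\[
m\,\E(e^{2\beta D_m}-1)\ge\tfrac12j^{-3}(e^{\beta j/2}-1)\to\infty,
\]
and $\bneg=0$. Thus $Z_n(\beta)$ is {\it unbounded for every $\beta>0$}. Yet it is always finite, $nU_n$ converges in law, and $\log Z_n(\beta)=o(n)$ for $\beta<R$ by (2.8).

(b) Take $M_j=2$ and $p_j=e^{-j}/2$. Then $|\Phi|\le I(x)+I(x')$ and $a\le(I+\E I)/2$. So $\bneg\ge1$ by (3.2). Given $\xi_1=x$ with $I(x)=j\ge1$, let $Q_x=P(\cdot\,|\,I=0,\ k_j(x,\cdot)=1)$, whose density is at most $4$. By (1.4),
\[
\log\E(e^{\beta nU_n}\,|\,\xi_1=x)\ge2\beta j-n(16\beta\,\E|\Phi|+\log4).
\]
So $Z_n(1/2)=\infty$ for every $n$. Hence $\beta_N\le1/2$ for all $N$, and this obstruction persists as $N\to\infty$.

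\section{Laplace asymptotics for singular kernels.}

Lemma 2.3 needs the entropy inequality only near $P$. This allows kernels of any rank, and several equilibrium laws. We drop the assumption $\E\Phi=0$. For $Q$ of finite entropy put
\[
F(Q)=\Phi(Q)-H(Q),\qquad\Lambda=\sup F,\qquad{\cal M}=\{Q:\ F(Q)=\Lambda\}.
\]
For $Q\in{\cal M}$ put
\[
\varphi_Q(x)=\int\Phi(x,y)Q^{d-1}(dy)-\Phi(Q),\qquad
\Phi_Q=\Phi-\Phi(Q)-\sum_{j=1}^d\varphi_Q(x_j).
\]
The kernel $\Phi_Q$ is degenerate for $Q$. Let $\K_Q$ be its operator on $L^2(Q)$.

\hd{Theorem 4.1.}{\it Let $\Phi\in L^2(P^d)$ be symmetric. Suppose that for some $c>0$
\[
\mathop{\rm ess\,sup}_x\int\big(e^{c\Phi(x,y)}+|\Phi(x,y)|\big)P^{d-1}(dy)<\infty, \tag{4.1}
\]
and that $Z_N(\beta)<\infty$ for some $N\ge d$ and some $\beta>1$. Then $\Lambda$ is finite, ${\cal M}$ is not empty, $\log(dQ/dP)$ is bounded for each $Q\in{\cal M}$, and
\[
\lim_{n\to\infty}e^{-n\Lambda}\,\E e^{nU_n}=\sum_{Q\in{\cal M}}\Delta(\K_Q)\in[1,\infty]. \tag{4.2}
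\]
The limit is finite if and only if ${\cal M}$ is finite and all eigenvalues of each $\K_Q$ are less than $1$.}

\hd{Proof. 1. The Gibbs laws.}
By (1.4) and Lemma 2.1(c), $\lambda=\lim n^{-1}\log Z_n(1)$ exists and $\E\Phi\le\Lambda\le\lambda<\infty$. Let $d\mu^n=Z_n(1)^{-1}e^{nU_n}dP^n$. Its entropy is finite for $n\ge N$, and
\[
H(\mu^n)\le\beta^{-1}[H(\mu^n)+\log Z_n(\beta)]-n\E\Phi .
\]
So $H(\mu^n)=O(n)$. From any subsequence extract one as in Lemma 2.4, along which also $H(\mu^n)/n\to h$. Then $\int\Phi\,d\mu_d^n\to\lambda+h$. Put $\bar h=\int H\,d\pi$.

We use Lemma 2.4(b) three times. With $G=\Phi$ it gives $\lambda\le\int F\,d\pi$. So $\lambda=\Lambda$ and $\pi$ is carried by ${\cal M}$. With $G=\beta\Phi$ it gives $\beta(\Lambda+h)-h\le\beta(\Lambda+\bar h)-\bar h$, that is, $h\le\bar h$. With $G=(c/d)(\Phi-M)_+$, $M>0$, it then gives
\[
\limsup_n\int(\Phi-M)_+\,d\mu^n_d\le\int(\Phi-M)_+\,d\bar\mu_d\longrightarrow0\qquad(M\to\infty). \tag{4.3}
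\]

\hd{2. The maximizers.}
Let $Q\in{\cal M}$ have density $q$. Since $F(Q)$ is finite, $\Phi\in L^1(Q^d)$. Differentiating $F$ along $(1+tf)Q$, with $f$ bounded and $\int f\,dQ=0$, we get
\[
\log q=d\,\varphi_Q+H(Q)\qquad Q\text{-almost everywhere}.
\]
By (1.4) and (4.1), $\varphi_Q$ is bounded above, so $q$ is bounded. By (4.1) again, $\varphi_Q$ is then bounded. If $P(q=0)>0$, moving a mass $t$ to $P(\cdot\,|q=0)$ would change $F$ by $t\log(1/t)+O(t)>0$ for small $t$. So $q>0$ almost everywhere, $\log q$ is bounded, and
\[
e^{-n\Lambda}e^{nU_n(\Phi)}\,dP^n=e^{nU_n(\Phi_Q)}\,dQ^n. \tag{4.4}
\]

\hd{3. The lower bound.}
Take a finite set ${\cal M}'\subset{\cal M}$ and $\delta>0$. Choose a bounded $f$ whose means under the laws $Q\in{\cal M}'$ are distinct, and disjoint open intervals $J_Q$ around these means. The events
\[
A_{n,Q}=\Big\{\frac1n\sum_{i\le n}f(\xi_i)\in J_Q,\quad U_n(\Phi_Q)\le\delta\Big\},\qquad Q\in{\cal M}',
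\]
are disjoint, and $Q^n(A_{n,Q})\to1$. By (4.4), convergence in law and Fatou's lemma,
\[
\liminf_ne^{-n\Lambda}\,\E\big(e^{nU_n}1_{A_{n,Q}}\big)\ge\Delta(\K_Q). \tag{4.5}
\]
This proves the lower bound in (4.2). Each term is at least $1$. So we may now assume that ${\cal M}={\cal M}'$ is finite and that all eigenvalues are less than $1$.

\hd{4. The upper bound.}
Fix $Q\in{\cal M}$ and $\gamma>1$ close to $1$. With respect to $Q$, the kernel $\gamma\Phi_Q$ satisfies (C). It satisfies (W) by (4.1) and (3.2), and (E) by Lemma 3.1. Apply Lemma 2.3 with $\theta>1/\gamma$. For small $\delta$ it shows that $e^{nU_n(\Phi_Q)}1_{A_{n,Q}}$ is uniformly integrable under $Q^n$. So (4.5) holds with a limit and with equality.

It remains to prove $\mu^n(\bigcup_QA_{n,Q})\to1$, and it suffices to do so along the subsequences of step 1. Let $\Phi^M$ be $\Phi$ clipped to $[-M,M]$, and let $G_Q=\Phi_Q-\Phi+\Phi^M$. Then $G_Q$ is bounded and
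\[
\Phi_Q\le G_Q+(\Phi-M)_+ .
\]
For large $M$ we have $G_Q(Q)<\delta/2$ for all $Q\in{\cal M}$.

By Lemma 2.4(a) and the method of moments, under $\mu^n$ the variables $n^{-1}\sum f(\xi_i)$ and $U_n(G_Q)$, $Q\in{\cal M}$, converge jointly in law to $\int f\,dQ'$ and $G_Q(Q')$, where $Q'$ has law $\pi$. Since $\pi({\cal M})=1$, with probability tending to $1$ there is $Q\in{\cal M}$ such that $n^{-1}\sum f(\xi_i)\in J_Q$ and $U_n(G_Q)<\delta/2$. By (4.3) and Markov's inequality, $\limsup_n\mu^n\big(U_n((\Phi-M)_+)>\delta/2\big)$ tends to $0$ as $M\to\infty$. $\Box$

\section{Concluding remarks.}

\hd{A.}
Formulas (1.3) and (3.1) do not decide boundedness at $\beta=\beta^*(N)$ itself. If $0<\bent<\beta_N$, $\Phi\in L^2$ and (4.1) holds, Theorem 4.1 applied to $\bent\Phi$ decides it.

\hd{B.}
For $d\ge3$ we do not prove that $\beta^*(N)\le\bneg$. Outside the two classes of Theorem 3.1, the right substitute for $D_m$ in these orders remains to be found.

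\hd{C.}
The exponents above are exact, but the constants in front of the exponentials are not explicit. Kernels of rank $r\ge3$ are covered on the scale $nU_n$ only, and not on their natural scale $n^{r/2}U_n$.

\end{document}
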